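\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UD}{\mathcal{U}^\circ_{\mathcal{D}}}
\newcommand{\lova}{Lov\'asz }
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{theorem}{Theorem}

\title{Recovering Level Sets with the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Bach's level set recovery theorem for denoising with the \lova extension of a submodular function. The original proof certifies optimality through the base polyhedron, which requires an inequality for every subset of the variables. We instead add a steep step vector that pulls the blocks of the signal apart. The only level sets left are those named in the assumptions, and the triangle inequality and its equality case finish the argument. The proof needs no auxiliary lemma, covers all partially ordered patterns, and gives a slightly better probability bound.
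\end{abstract}

\section{Introduction}

Many estimation problems call for a vector that takes few distinct values. The total variation favors such vectors, and Bach~\cite{bach2011} placed it in a large family of regularizers, the \lova extensions of submodular functions that vanish on the empty and full sets. The main theorem of~\cite{bach2011} gives conditions under which denoising with such a regularizer recovers the blocks of a piecewise constant signal, together with a partial order between them.

The proof in~\cite{bach2011} writes down a candidate solution and verifies it with three tools. An optimality lemma, which rests on the description of linear maximization over the base polyhedron, reduces the problem to membership in that polyhedron. A telescoping sum of submodular inequalities extends the assumptions to all subsets. A concentration lemma on order statistics controls the noise. Later work treats the total variation on graphs~\cite{sharpnack,chatterjee}, or general regularizers through conditions on their subdifferentials~\cite{vaiter,graczyk,hejny}; such conditions still have to be verified for the regularizer at hand. We are not aware of another proof of the theorem for all submodular functions.

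This paper has two contributions:
\begin{itemize}
\item[$-$] We isolate in \mysec{properties} the one property of the regularizer that is needed: the triangle inequality, with equality along a face of the unit ball.
\item[$-$] We derive from it the full recovery theorem (\mysec{theory} and Appendix~\ref{app:proof}). The candidate is that of~\cite{bach2011}, but none of the three tools above is used. We also remove a factor of two from the probability bound.
\end{itemize}

\paragraph{Notation.}
Let $V=\{1,\dots,p\}$. For $w\in\rb^p$ and $A\subset V$, we write $w(A)=\sum_{k\in A}w_k$. The \emph{level sets} of $w$ are the sets $\{w\geqslant\alpha\}=\{k\in V,\ w_k\geqslant\alpha\}$, for $\alpha\in\rb$. Inclusions need not be strict.

\section{Review of Submodular Functions and Lattices}
\label{sec:review}

This section collects the definitions needed to state the theorem; see~\cite{bach2011,fujishige} for background.

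\textbf{\lova extension.} \hspace*{.05cm}
We fix $F:2^V\to\rb_+$ with $F(\varnothing)=F(V)=0$. We assume that $F$ is submodular, i.e., $F(A)+F(B)\geqslant F(A\cup B)+F(A\cap B)$ for all $A,B\subset V$. Its \lova extension is $f(w)=\int_\rb F(\{w\geqslant\alpha\})\,d\alpha$. This function is convex and positively homogeneous~\cite{lovasz}, which is the only result we quote.

\textbf{Lattices and posets.} \hspace*{.05cm}
A lattice $\D\subset 2^V$ is a family that contains $\varnothing$ and $V$ and is closed under union and intersection. Its \emph{blocks} $A_1,\dots,A_m$ are the classes of indices that no member of $\D$ separates. For $i\neq j$, we write $A_i\succ A_j$ if every member of $\D$ that contains $A_j$ contains $A_i$. The members of $\D$ are then the unions of blocks that are closed upwards for $\succ$. Higher blocks are numbered first, i.e., $A_i\succ A_j\Rightarrow i<j$, so that the sets $B_0=\varnothing$ and $B_j=A_1\cup\dots\cup A_j$ belong to $\D$.\footnote{The proofs of~\cite{bach2011} use this numbering, although Section~3 there prints the opposite inequality. For symmetric $F$, the map $w\mapsto-w$ exchanges the two conventions. For general $F$, ours is the necessary one. Indeed, take $p=2$, $F(\{1\})=1$, $F(\{2\})=3$, $w^\ast=(0,4)$, $\nu=4$ and $\lambda=1$. The assumptions of Theorem~\ref{theo:main} hold with the opposite numbering, yet the two components are merged when the noise is small.}

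\textbf{Lattice associated to a vector.} \hspace*{.05cm}
Let $\UD$ be the set of vectors that take a constant value $v_j$ on each $A_j$, with $v_i>v_j$ whenever $A_i\succ A_j$. The lattice $\D$ is \emph{allowed} if $\UD$ is the set of positive multiples of the relative interior of a proper face of the unit ball $\U=\{w,\ f(w)\leqslant1\}$. We also allow $\D=\{\varnothing,V\}$, which corresponds to constant vectors. As in~\cite{bach2011}, a vector is \emph{associated} to an allowed lattice $\D$ when it lies in $\UD$.

\section{Two Properties of the \lova Extension}
\label{sec:properties}

\textbf{Triangle inequality.} \hspace*{.05cm}
For an allowed lattice $\D$ and all $w,x\in\rb^p$,
\begin{equation}
\label{eq:triangle}
f(w+x)\leqslant f(w)+f(x),\qquad\mbox{with equality if } w,x\in\UD .
\end{equation}
The inequality is convexity and homogeneity. For the equality, a proper face of $\U$ is a convex set on which $f=1$, so $f(ay+by')=a+b$ for $y,y'$ in the face and $a,b>0$. On constant vectors, $f$ vanishes.

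\textbf{Subtracting a linear function.} \hspace*{.05cm}
If $s(V)=0$ and $c=\min_k w_k$, then
\begin{equation}
\label{eq:linear}
\int_\rb s(\{w\geqslant\alpha\})\,d\alpha=\sum_{k\in V}s_k(w_k-c)=s^\top w .
\end{equation}
Subtracting $s(A)$ from $F(A)$ thus subtracts $s^\top w$ from $f(w)$.

\section{Level Set Recovery}
\label{sec:theory}

Given $z\in\rb^p$ and $\lambda>0$, let $\hat w$ be the unique solution of the proximal problem
\begin{equation}
\label{eq:prox}
\min_{w\in\rb^p}\ \tfrac12\|w-z\|_2^2+\lambda f(w).
\end{equation}
The following statement contains Theorem~1 of~\cite{bach2011} (see proof in Appendix~\ref{app:proof}).

\begin{theorem}[Level set recovery]
\label{theo:main}
Let $w^\ast$ be associated to the lattice $\D$, with value $v_j^\ast$ on $A_j$. Let $z=w^\ast+\sigma\varepsilon$, with $\sigma>0$ and $\varepsilon$ standard Gaussian in $\rb^p$. Set $t_j=[F(B_j)-F(B_{j-1})]/|A_j|$. Suppose that $\eta_1,\dots,\eta_m,\nu>0$ satisfy, for all $i,j\in\{1,\dots,m\}$,
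\begin{gather}
\label{eq:eta}
\forall C\subset A_j,\quad F(B_{j-1}\cup C)-F(B_{j-1})-|C|\,t_j\geqslant
\eta_j\min\Big\{\frac{|C|}{|A_j|},1-\frac{|C|}{|A_j|}\Big\},\\
\label{eq:nu}
A_i\succ A_j\ \Rightarrow\ v_i^\ast-v_j^\ast\geqslant\nu,\\
\label{eq:lambda}
\lambda|t_j|\leqslant\nu/4 .
\end{gather}
Then, with probability at least
\begin{equation}
\label{eq:proba}
1-\sum_{j=1}^m\exp\Big(-\frac{\nu^2|A_j|}{32\sigma^2}\Big)
-\sum_{j=1}^m|A_j|\exp\Big(-\frac{\lambda^2\eta_j^2}{2\sigma^2|A_j|^2}\Big),
\end{equation}
the vector $\hat w$ is associated to $\D$, and its value on each $A_j$ is $z(A_j)/|A_j|-\lambda t_j$.
\end{theorem}

We comment on the statement, on the proof, and on what they owe to earlier work:
\begin{itemize}
\item[--] The three assumptions are those of~\cite{bach2011}. The bound given there has a factor $2$ in front of the last sum, so \eq{proba} is strictly larger.

\item[--] \eq{eta} concerns only the sets $B_{j-1}\cup C$ with $C\subset A_j$, whereas a competitor $w$ in \eq{prox} may have arbitrary level sets. This is the difficulty of the theorem. However, if $x$ drops steeply from each block to the next, then \emph{every} level set of $w+x$ has this form, and \eq{triangle} leads back from $w+x$ to $w$. The equality case in \eq{triangle} treats the candidate by the same computation, whatever the order of its values on incomparable blocks.

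\item[--] The candidate and the two noise thresholds come from~\cite{bach2011}, and verifying a candidate is the usual approach to sparse recovery (see, e.g.,~\cite{wainwright}). Our contribution is the verification, whose ingredients are classical. For steep $x$, the difference $f(w+x)-f(x)$ is a directional derivative, and bounding it by $f(w)$ is standard convex analysis~\cite{rockafellar}. The fact that a \lova extension simplifies on vectors with separated blocks appears, for support recovery, in~\cite[Prop.~4]{bach2010}.

\item[--] Allowed lattices are also described in~\cite[Prop.~3]{bach2011} by three combinatorial conditions, the first being that $F$ is modular on $\D$. We do not use this description. For a reader who takes it as the definition, Appendix~\ref{app:modular} shows that this first condition suffices.
\end{itemize}

\section{Conclusion}

We have shown that level set recovery follows from the triangle inequality and a scalar Gaussian tail bound, once the blocks have been pulled apart. Since submodularity enters only through \eq{triangle}, the same device may be useful for other positively homogeneous regularizers, such as the vector-valued ones used in convex clustering.

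\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{app:proof}

\begin{proof}
Let $\mu_j=\sigma\varepsilon(A_j)/|A_j|$ be the mean of the noise on $A_j$. For $k\in A_j$, define
$$
\xi_k=\sigma\varepsilon_k-\mu_j,\qquad u_k=v_j^\ast+\mu_j-\lambda t_j,\qquad s_k=\xi_k+\lambda t_j .
$$
Then $u$ is the vector announced in the theorem, $z=u+s$, $\xi(A_j)=0$ and $s(B_j)=\lambda F(B_j)$.

\medskip\noindent
\textbf{Step 1: the noise.}
A standard Gaussian variable $g$ satisfies, for $r\geqslant0$,
$$
\mathbb{P}(|g|\geqslant r)=\sqrt{2/\pi}\int_0^\infty e^{-(r+y)^2/2}\,dy\leqslant e^{-r^2/2}.
$$
The variables $\mu_j$ and $\xi_k$, $k\in A_j$, are centered Gaussian, with variances $\sigma^2/|A_j|$ and $\sigma^2(1-1/|A_j|)\leqslant\sigma^2$. By the union bound, with probability at least that of \eq{proba},
\begin{equation}
\label{eq:event}
|\mu_j|<\nu/4\quad\mbox{and}\quad|\xi_k|\leqslant\lambda\eta_j/|A_j|\qquad\mbox{for all $j$ and all } k\in A_j .
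\end{equation}
We work on this event. \eq{lambda} gives $\|u-w^\ast\|_\infty<\nu/2$, so $u\in\UD$ by \eq{nu}. It remains to show that $\hat w=u$.

\medskip\noindent
\textbf{Step 2: completing the square.}
Let $H(A)=\lambda F(A)-s(A)$, so that $H(B_j)=0$ for all $j$. Since $s(V)=0$, \eq{linear} gives
$$
h(w):=\lambda f(w)-s^\top w=\int_\rb H(\{w\geqslant\alpha\})\,d\alpha .
$$
As $z=u+s$, the objective in \eq{prox} equals $\frac12\|w-u\|_2^2+h(w)$ plus a constant. It is therefore enough to prove that $h\geqslant0$ and $h(u)=0$.

For $C\subset A_j$, \eq{eta} gives
\begin{equation}
\label{eq:local}
H(B_{j-1}\cup C)\geqslant\frac{\lambda\eta_j}{|A_j|}\min\big\{|C|,|A_j\backslash C|\big\}-\xi(C)\geqslant0,
\end{equation}
where the last inequality follows from \eq{event} and $\xi(C)=-\xi(A_j\backslash C)$.

\medskip\noindent
\textbf{Step 3: pulling the blocks apart.}
Given $w\in\rb^p$, choose $M>\max_kw_k-\min_kw_k$, and let $x\in\UD$ be equal to $-Mj$ on $A_j$. The level sets of $x$ are the sets $B_j$, so $h(x)=0$. Every value of $w+x$ on a block exceeds all its values on later blocks, so each level set of $w+x$ is of the form $B_{j-1}\cup C$ with $C\subset A_j$. By \eq{triangle} and \eq{local},
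$$
h(w)\ \geqslant\ h(w+x)-h(x)\ =\ h(w+x)\ \geqslant\ 0 .
$$
For $w=u$, both inequalities are equalities: the first because $u,x\in\UD$, and the second because the level sets of $u+x$ are the sets $B_j$. Thus $h\geqslant0$ and $h(u)=0$.
\end{proof}

\section{A Variant for Modular Lattices}
\label{app:modular}

This appendix is not needed for Theorem~\ref{theo:main}. Suppose that $w^\ast\in\UD$, where $\D$ is only assumed to satisfy $F(A)+F(B)=F(A\cup B)+F(A\cap B)$ for all $A,B\in\D$. Then we still have $\hat w=u\in\UD$ on the event of \eq{event}. Steps 1 and 2 are unchanged, and Step 3 is replaced by the following argument, which does not even use the convexity of $f$. Its inequality part is a form of the telescoping argument of~\cite{bach2011}.

For $S\subset B_j$, the submodularity of $H$, the identity $H(B_{j-1})=0$ and \eq{local} give
$$
H(S)\ \geqslant\ H(S\cap B_{j-1})+H(S\cup B_{j-1})\ \geqslant\ H(S\cap B_{j-1}).
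$$
If $S\in\D$, then $S\cap B_{j-1}\in\D$ and both inequalities are equalities: the first by modularity, and the second because $S\cup B_{j-1}$ is $B_{j-1}$ or $B_j$. By induction on $j$, $H$ is non-negative on $2^V$ and zero on $\D$. The level sets of $u\in\UD$ belong to $\D$, so integrating gives $h\geqslant0$ and $h(u)=0$.

\begin{thebibliography}{99}

\bibitem{bach2011}
F.~Bach. Shaping level sets with submodular functions. In \emph{Advances in Neural Information Processing Systems}, pages 10--18, 2011. arXiv:1012.1501.

\bibitem{sharpnack}
J.~Sharpnack, A.~Singh, and A.~Rinaldo. Sparsistency of the edge lasso over graphs. In \emph{Proc. AISTATS}, PMLR 22:1028--1036, 2012.

\bibitem{chatterjee}
S.~Chatterjee and D.~Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

\bibitem{vaiter}
S.~Vaiter, M.~Golbabaee, J.~Fadili, and G.~Peyr\'e. Model selection with low complexity priors. arXiv:1307.2342, 2013.

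\bibitem{graczyk}
P.~Graczyk, U.~Schneider, T.~Skalski, and P.~Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

\bibitem{hejny}
I.~Hejn\'y, J.~Wallin, M.~Bogdan, and M.~Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

\bibitem{fujishige}
S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{lovasz}
L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{wainwright}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55(5):2183--2202, 2009.

\bibitem{rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

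\bibitem{bach2010}
F.~Bach. Structured sparsity-inducing norms through submodular functions. In \emph{Advances in Neural Information Processing Systems}, 2010. arXiv:1008.4220.

\end{thebibliography}

\end{document}
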